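\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\aemp}{\alpha_{\mathrm{emp}}}
\newcommand{\aopt}{\alpha_{\mathrm{opt}}}
\newcommand{\qopt}{q^{\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Regret Proof for Linear Minimum Empirical Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
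We give a short proof of the regret bounds of Balagopalan and Jun for LinMED, a randomized linear bandit algorithm with explicit sampling probabilities. In dimension $d$, over $n$ rounds and with minimum gap $\Delta$, the bounds have order $\frac{d^2}{\Delta}\log^2(n)\log\log(n)$ and $d\sqrt n\log^{3/2}(n)$. We prove them in their general form, in which the algorithm may underestimate the noise level and the norm of the parameter. The original proof peels the gaps into dyadic scales and bounds nine terms separately. We replace this case analysis with one inequality for the squared regret of a round, which we sum using a clipped log-determinant potential. The proof relies on no quoted bandit or online learning result.
\end{abstract}

\section{INTRODUCTION}

A stochastic linear bandit offers the learner a set of arms $\cA_t\subset\RR^d$ in each round $t$. The learner plays some $A_t\in\cA_t$ and sees a noisy measurement of $\langle\theta^*,A_t\rangle$, with $\theta^*$ unknown. Its performance over $n$ rounds is measured by the regret
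\[
\Reg_n:=\sum_{t=1}^n\Big(\max_{a\in\cA_t}\langle\theta^*,a\rangle-\langle\theta^*,A_t\rangle\Big).
\]

\citet{bj25} introduced LinMED for this problem, building on the minimum empirical divergence principle \citep{honda11} and on Maillard sampling \citep{bian22}. Its sampling probabilities are explicit, so its logs can be reused for off-policy evaluation. Their main results are an instance-dependent bound and a minimax bound, and both allow arbitrary guesses for the noise level and for $\|\theta^*\|$.

Their proof is the only one we know. It sorts the rounds by the dyadic scale of the gap. At each scale it asks whether the played arm is well explored, whether the empirical best arm is, whether the gap is underestimated, and whether the best reward is underestimated. We show that these distinctions are unnecessary. The algorithm and the theorems stay the same, and the proof changes in three ways, summarized in Table~\ref{tab:comparison}.

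First, we bound the squared regret of a round by four squares. Each is controlled by the conditional mean of a quantity measured at the played arm. This treats all scales and all cases together.

Second, we subtract a constant from each increment of the log-determinant and keep the positive part. The resulting sum is bounded independently of $n$. This gives the factor $\log\log n$ without peeling, and it also counts the rounds of forced exploration.

Third, a single rank-one update gives both facts that we need about ridge regression: its cumulative prediction error and its confidence ellipsoid.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \citet{bj25} & This paper\\
\hline
Gap scales & dyadic peeling & one threshold\\
Decomposition & nine terms & one inequality, three rare events\\
Parameters tuned in the proof & four & one\\
Results quoted without proof & four & none\\
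Dependence on the input $\aemp$ & $1/\aemp^2$ & $1/\aemp$\\
\hline
\end{tabular}
\caption{The two analyses of LinMED. The four quoted results are the regret equality for follow-the-regularized-leader, the self-normalized confidence bound, the elliptical potential lemma and the elliptical potential count lemma.}
\label{tab:comparison}
\end{table}

Our contribution is the route through the proof, and the tools have earlier sources. From \citet{bj25} we keep the bounds on the sampling probabilities, the way these and the design transfer information from the played arm to the empirical and true best arms, and the charging of forced exploration to large leverage scores. Our Lemma~\ref{lem:ridge}(a) is their Lemma~8, with a shorter proof. The pairing of a reweighted design with online regression is used by \citet{zhu22}, following \citet{foster20}.

Summing squared regrets, and following the estimation error one round at a time, go back to \citet{dani08}. \citet{oh26} recently used squared leverage scores to obtain both kinds of regret bound for a different, deterministic algorithm. Our update formula is a form of a known ridge regression identity \citep{azoury01,zhdanov09}, which \citet{jun24} also use to build confidence sets. Lemma~\ref{lem:ridge}(b) is the confidence bound of \citet{ay11} at a fixed time, proved by their Gaussian mixture argument in sequential form \citep[see][]{kirschner25}. Lemma~\ref{lem:potential} uses the subsequence argument behind elliptical potential counts (\citealp[Exercise~19.3]{ls20}; \citealp{gales22,kim22}). The idea of clipping at the scale of the gap appears in \citet{simchowitz19}.

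\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:warmup} explains the clipping in a simplified setting. Section~\ref{sec:algo} recalls LinMED and Section~\ref{sec:main} states the results. Appendix~\ref{app:proofs} proves them, using two lemmas proved in Appendix~\ref{app:lemmata}.

\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$ and $\|x\|_M^2=x^\top Mx$. A norm without a subscript is Euclidean. The horizon $n\ge2$ is fixed throughout.

\paragraph{The Stochastic Linear Bandit Model.}
Each arm set $\cA_t$ is finite and may depend on the past. The symbols $\EE_t$ and $\PP_t$ denote conditioning on everything known just before $A_t$ is drawn, including $\cA_t$. The reward is $Y_t=\langle\theta^*,A_t\rangle+\eta_t$, where
\[
\EE_t[\exp(s\eta_t)\mid A_t]\le\exp(s^2\sigma_*^2/2)\qquad\text{for all }s\in\RR.
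\]
In particular, $\eta_t$ has conditional mean zero and conditional variance at most $\sigma_*^2$. Let $a_t^*$ maximize $\langle\theta^*,a\rangle$ over $\cA_t$, and put
\[
S_*:=\|\theta^*\|,\qquad \Delta_{a,t}:=\langle\theta^*,a_t^*-a\rangle,\qquad \Delta_t:=\Delta_{A_t,t}.
\]

\begin{assumption}[Boundedness]\label{ass:bounded}
For every $t$ and $a\in\cA_t$, we have $\|a\|\le1$ and $\Delta_{a,t}\le B$.
\end{assumption}

\paragraph{Ridge Regression.}
For $\lambda>0$, let $V_t:=\lambda I+\sum_{s\le t}A_sA_s^\top$ and $\hat\theta_t:=V_t^{-1}\sum_{s\le t}A_sY_s$. The leverage score, the prediction error and the estimation error are
\[
u_t(a):=\|a\|_{V_{t-1}^{-1}}^2,\qquad
r_t(a):=\langle\hat\theta_{t-1}-\theta^*,a\rangle,\qquad
\Phi_t:=\|\hat\theta_t-\theta^*\|_{V_t}^2.
\]
We abbreviate $u_t:=u_t(A_t)$ and $r_t:=r_t(A_t)$, and set $\gamma:=d\log(1+\frac{n}{d\lambda})$.

\section{WARMUP: CLIPPING THE ELLIPTICAL POTENTIAL}\label{sec:warmup}

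This section is only motivation. Suppose that an algorithm always had $\Delta_t^2\le Lu_t$ and $u_t\le1$, and that every positive gap were at least $\Delta$. The usual argument combines $\Delta_t\le\Delta_t^2/\Delta$, $u_t\le2\log(1+u_t)$ and $\sum_t\log(1+u_t)\le\gamma$ to get regret at most $2L\gamma/\Delta$. For LinMED the relevant $L$ has order $d\log^2n$, so this would give $\log^3n$.

Instead, set $\tau=\Delta^2/(4L)$ and write
\[
\Delta_t^2\le\Delta^2/2+2L\big(\log(1+u_t)-\tau\big)_+.
\]
When $\Delta_t>0$, the left side absorbs $\Delta^2/2$. By Lemma~\ref{lem:potential}, the clipped increments sum to at most $d\log(1+\frac1{\lambda\tau})$. This depends on $n$ only through $\log L$, which has order $\log\log n$.

\section{LINEAR MINIMUM EMPIRICAL DIVERGENCE (LINMED)}\label{sec:algo}

We recall the algorithm of \citet{bj25}, with the failure rates $\delta_t=1/(t+1)$ used in their theorems. Besides $\lambda$, its inputs are guesses $\sigma,S>0$ for $\sigma_*,S_*$ and weights $\aopt,\aemp>0$ with $\aopt+\aemp\le1$. Let
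\[
\ell_t:=\log\frac{\det V_t}{\det V_0}+2\log(t+1),\qquad
\beta_t:=\big(\sigma\sqrt{\ell_t}+\sqrt\lambda S\big)^2.
\]
Round $t$ proceeds as follows.
\begin{enumerate}
\item Let $\hat a_t$ maximize $\langle\hat\theta_{t-1},a\rangle$ over $\cA_t$. With the convention $0/0=0$, set
\[
\hat\Delta_{a,t}:=\langle\hat\theta_{t-1},\hat a_t-a\rangle,\qquad
f_t(a):=\exp\bigg(-\frac{\hat\Delta_{a,t}^2}{\beta_{t-1}\|\hat a_t-a\|_{V_{t-1}^{-1}}^2}\bigg).
\]
\item Obtain a distribution $\qopt_t$ on $\cA_t$ from a design oracle. Version~0 gives the oracle the vectors $\sqrt{f_t(a)}\,a$ for $a\in\cA_t$. Version~1 gives it the arms with $f_t(a)\ge1/e$.
\item Let $p_t'$ be the distribution proportional to $q_tf_t$, where
\[
q_t(a):=\aopt\,\qopt_t(a)+\aemp\one\{a=\hat a_t\}+\frac{1-\aopt-\aemp}{|\cA_t|}.
\]
\item If $\cB_t:=\{a\in\cA_t:u_t(a)>1\}$ is empty, let $p_t=p_t'$. Otherwise let $p_t$ be the equal mixture of $p_t'$ and a point mass at some arm of $\cB_t$. Play $A_t\sim p_t$.
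\end{enumerate}

\begin{assumption}[Design quality]\label{ass:design}
There is a constant $g\ge1$ such that, given vectors $(x_i)$, the oracle returns a distribution $q$ with $\|x_j\|_{V(q)^{-1}}^2\le g$ for all $j$. Here $V(q):=\sum_iq(i)x_ix_i^\top$ is inverted on the span of the input vectors.
\end{assumption}

\citet{bj25} take $g=C_{\mathrm{opt}}d\log d$. We do not need their further assumption on the support size of $q$. By Cauchy--Schwarz, Assumption~\ref{ass:design} gives
\begin{equation}\label{eq:design}
\langle v,x_j\rangle^2\le g\sum_iq(i)\langle v,x_i\rangle^2\qquad\text{for all }j\text{ and all }v\in\RR^d.
\end{equation}
Since $f_t\le1=f_t(\hat a_t)$, the normalizer $\sum_aq_t(a)f_t(a)$ lies in $[\aemp,1]$. Hence, when $\cB_t=\emptyset$,
\begin{equation}\label{eq:prob}
p_t(\hat a_t)\ge\aemp,\qquad
\aopt\,\qopt_t(a)f_t(a)\le p_t(a)\le\frac{q_t(a)f_t(a)}{\aemp}\quad\text{for all }a\in\cA_t.
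\end{equation}

\section{MAIN RESULTS}\label{sec:main}

Only the instance-dependent bounds use the next assumption.

\begin{assumption}[Minimum gap]\label{ass:gap}
For some constant $\Delta>0$, almost surely every positive $\Delta_{a,t}$ with $t\in[n]$ and $a\in\cA_t$ is at least $\Delta$.
\end{assumption}

The cost of wrong guesses is measured by
\[
H_{\max}:=\max_{t\in[n]}\exp\big(\beta_{t-1}^*/\beta_{t-1}\big),\qquad\text{where}\quad
\beta_t^*:=\big(\sigma_*\sqrt{\ell_t}+\sqrt\lambda S_*\big)^2.
\]
This quantity is random through $\det V_t$, whereas \citet{bj25} use it as a constant in bounds on an expectation. We therefore write $H$ for its essential supremum. Comparing $\beta_t^*$ with $\beta_t$ term by term gives
\begin{equation}\label{eq:H}
1\le H_{\max}\le\exp\big(\max\{\sigma_*^2/\sigma^2,\ S_*^2/S^2\}\big).
\end{equation}
Because $\ell_0=0$ and $\ell_{n-1}\ge2\log n$, the variable $H_{\max}$ tends to this upper bound uniformly over sample paths as $n\to\infty$. Thus $H$ and $H_{\max}$ differ by a factor $1+o(1)$.

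All results below hold for version~0 with arbitrary $\lambda,\sigma,S>0$. They also hold for version~1, with $H:=e$, under the conditions $\sigma\ge\sigma_*$ and $S\ge S_*$ that the original paper imposes on that version. In both cases $H_{\max}\le H$ almost surely.

Define the deterministic quantities
\begin{gather*}
L:=\big(\sigma\sqrt{\gamma+2\log n}+\sqrt\lambda S\big)^2\log n,\qquad
R:=\sigma_*^2\gamma+\lambda S_*^2,\\
N:=6d\log\Big(1+\frac3\lambda\Big)+\log n+\frac1{\aemp},\\
U(\eps):=\frac{32}{\eps}\bigg(\frac{dL}{\aemp}\log\Big(1+\frac{32L}{\lambda\eps^2}\Big)+\frac{gHR}{\aopt}\bigg)+BN.
\end{gather*}
We state each theorem explicitly and then in the $O(\cdot)$ form of \citet[Theorems~1 and~2]{bj25}. As in that paper, the latter takes $g=C_{\mathrm{opt}}d\log d$, treats $\aemp,\aopt,C_{\mathrm{opt}}$ as constants, hides logarithms that do not involve $n$, and drops the lower-order additive term, here $BN$.

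\begin{theorem}[Instance-dependent bound]\label{thm:gap}
Under Assumptions~\ref{ass:bounded}--\ref{ass:gap}, LinMED has $\EE\Reg_n\le U(\Delta)$. Consequently,
\[
\EE\Reg_n=O\bigg(\frac{d\log n}{\Delta}\Big(\big(\sigma^2d\log n+\lambda S^2\big)\log\log n+\big(\sigma_*^2d\log n+\lambda S_*^2\big)H\Big)\bigg).
\]
\end{theorem}

\begin{theorem}[Minimax bound]\label{thm:minimax}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:design}, LinMED has $\EE\Reg_n\le n\eps+U(\eps)$ for every $\eps>0$. Consequently,
\[
\EE\Reg_n=O\bigg(\sqrt n\Big(\log^{1/2}(n)\Big(d\sigma\log n+\frac{\lambda S^2}{\sigma}\Big)+\frac{H\,(d\sigma_*^2\log n+\lambda S_*^2)}{\sigma\log^{3/2}n}\Big)\bigg).
\]
\end{theorem}

The three corollaries of the original paper follow by substitution.

\begin{corollary}[Tuned regularization]\label{cor:tuned}
Suppose that Assumptions~\ref{ass:bounded} and~\ref{ass:design} hold, $S\ge S_*$ and $\lambda=\sigma^2/S^2$. If $\sigma\ge\sigma_*$, then $\EE\Reg_n=O(\sigma d\sqrt n\log^{3/2}n)$, and under Assumption~\ref{ass:gap} also $\EE\Reg_n=O(\frac{\sigma^2d^2}{\Delta}\log^2(n)\log\log n)$. If $\sigma<\sigma_*$, then version~0 has
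\[
\EE\Reg_n=O\bigg(\frac{\sigma d\sqrt n}{\log^{1/2}n}\Big(\log^2n+\frac{\sigma_*^2}{\sigma^2}\exp\Big(\frac{\sigma_*^2}{\sigma^2}\Big)\Big)\bigg).
\]
\end{corollary}

The $O(\cdot)$ notation conceals no loss relative to the original. Each term of $U(\eps)$ is at most the corresponding term of the explicit bound in \citet[Lemma~1]{bj25}, when $\eps$ is their finest peeling scale and their random $\beta_n$ and $H_{\max}$ are read as deterministic upper bounds in the way used here.

\paragraph{The key steps of the proof.}
The regret of a round satisfies the identity
\begin{equation}\label{eq:split}
\Delta_t=\hat\Delta_{A_t,t}-\hat\Delta_{a_t^*,t}+r_t(A_t)-r_t(a_t^*).
\end{equation}
Outside rare events, the first term is at most $\sqrt{Lu_t(A_t)}+\sqrt{Lu_t(\hat a_t)}$. We drop the nonpositive second term, square, and clip as in Section~\ref{sec:warmup}. Two of the four resulting terms concern arms other than $A_t$. The term for $\hat a_t$ is charged to $A_t$ at the price $1/\aemp$, and the term for $a_t^*$ at the price $gH/\aopt$. The remaining sums telescope.

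\section{CONCLUSION}

Both regret bounds for LinMED follow from one inequality per round and two telescoping arguments. The mixture $q_t$ enters the proof only through \eqref{eq:prob}. Its uniform component can therefore be replaced by any history-dependent distribution, such as a policy that one hopes to evaluate later, with the same guarantees. We have not addressed whether the exponential cost $H$ of underestimating the noise is necessary.

\begin{thebibliography}{99}
\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{ay11}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Azoury and Warmuth(2001)]{azoury01}
K.~S. Azoury and M.~K. Warmuth.
Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Balagopalan and Jun(2025)]{bj25}
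K.~Balagopalan and K.-S. Jun.
Minimum empirical divergence for sub-Gaussian linear bandits. In \emph{AISTATS}, PMLR 258:1585--1593, 2025. arXiv:2411.00229.

\bibitem[Bian and Jun(2022)]{bian22}
J.~Bian and K.-S. Jun.
Maillard sampling: Boltzmann exploration done optimally. In \emph{AISTATS}, 2022.

\bibitem[Dani et~al.(2008)]{dani08}
V.~Dani, T.~P. Hayes, and S.~M. Kakade.
Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

\bibitem[Foster and Rakhlin(2020)]{foster20}
D.~J. Foster and A.~Rakhlin.
Beyond UCB: Optimal and efficient contextual bandits with regression oracles. In \emph{ICML}, 2020.

\bibitem[Gales et~al.(2022)]{gales22}
S.~B. Gales, S.~Sethuraman, and K.-S. Jun.
Norm-agnostic linear bandits. In \emph{AISTATS}, 2022.

\bibitem[Honda and Takemura(2011)]{honda11}
J.~Honda and A.~Takemura.
An asymptotically optimal policy for finite support models in the multiarmed bandit problem. \emph{Machine Learning}, 85, 2011.

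\bibitem[Jun and Kim(2024)]{jun24}
K.-S. Jun and J.~Kim.
Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. In \emph{ICML}, 2024.

\bibitem[Kim et~al.(2022)]{kim22}
Y.~Kim, I.~Yang, and K.-S. Jun.
Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. In \emph{NeurIPS}, 2022.

\bibitem[Kirschner et~al.(2025)]{kirschner25}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Lattimore and Szepesv\'ari(2020)]{ls20}
T.~Lattimore and Cs.~Szepesv\'ari.
\emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Oh and Lee(2026)]{oh26}
M.-h. Oh and H.~Lee.
Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz19}
M.~Simchowitz and K.~Jamieson.
Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019.

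\bibitem[Zhdanov and Vovk(2009)]{zhdanov09}
F.~Zhdanov and V.~Vovk.
Competing with Gaussian linear experts. arXiv:0910.4683, 2009.

\bibitem[Zhu et~al.(2022)]{zhu22}
Y.~Zhu, D.~J. Foster, J.~Langford, and P.~Mineiro.
Contextual bandits with large action spaces: Made practical. In \emph{ICML}, 2022.

\end{thebibliography}

\appendix

\section{PROOFS}\label{app:proofs}

\subsection{Good event}\label{app:good}

The event
\[
\cG_t:=\{\cB_t=\emptyset\}\cap\{\Phi_{t-1}\le\beta_{t-1}^*\}
\]
is determined before $A_t$ is drawn. Call round $t$ \emph{good} if $\cG_t$ holds and $f_t(A_t)\ge1/n$. A round can fail to be good in three ways.
\begin{itemize}
\item If $\cB_t\ne\emptyset$, then $\PP_t(u_t>1)\ge\frac12$. Since $\log2>\frac23$, it follows that
\[
\one\{\cB_t\ne\emptyset\}\le6\,\EE_t\big(\log(1+u_t)-\tfrac13\big)_+.
\]
By Lemma~\ref{lem:potential}(b), the expected number of such rounds is at most $6d\log(1+3/\lambda)$.
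\item Since $\Phi_0=\lambda S_*^2=\beta_0^*$, Lemma~\ref{lem:ridge}(b) gives $\sum_{t=1}^n\PP(\Phi_{t-1}>\beta_{t-1}^*)\le\sum_{t=2}^n1/t\le\log n$.
\item On $\cG_t$, the upper bound in \eqref{eq:prob} gives $\PP_t(f_t(A_t)<1/n)\le1/(n\aemp)$.
\end{itemize}
The expected number of rounds in $[n]$ that are not good is therefore at most $N$.

\subsection{The regret lemma}

\begin{lemma}[Regret bound]\label{lem:regret}
Under Assumptions~\ref{ass:bounded} and~\ref{ass:design}, for every $\eps>0$,
\[
\EE\sum_{t=1}^n\Delta_t\one\{\Delta_t\ge\eps\}\le U(\eps).
\]
\end{lemma}

\begin{proof}
Put $\tau:=\eps^2/(32L)$ and $\psi_t(a):=\big(\log(1+u_t(a))-\tau\big)_+$, and define
\[
X_t:=2L\psi_t(A_t)+2L\psi_t(\hat a_t)+r_t(A_t)^2+r_t(a_t^*)^2\ \ge0.
\]

\emph{Step 1: square and clip.}
Let round $t$ be good. Lemma~\ref{lem:potential}(a) gives $\beta_{t-1}\log n\le L$, so $f_t(A_t)\ge1/n$ implies
\[
\hat\Delta_{A_t,t}\le\sqrt L\,\|\hat a_t-A_t\|_{V_{t-1}^{-1}}\le\sqrt{Lu_t(A_t)}+\sqrt{Lu_t(\hat a_t)}.
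\]
Every arm has $u_t(a)\le1$, and hence $u_t(a)\le2\log(1+u_t(a))\le2\tau+2\psi_t(a)$. By \eqref{eq:split}, $\hat\Delta_{a_t^*,t}\ge0$ and Cauchy--Schwarz,
\[
\Delta_t^2\le4\big(Lu_t(A_t)+Lu_t(\hat a_t)+r_t(A_t)^2+r_t(a_t^*)^2\big)\le16L\tau+4X_t=\frac{\eps^2}2+4X_t.
\]
If also $\Delta_t\ge\eps$, this yields $\eps\Delta_t\le\Delta_t^2\le8X_t$. Each round that is not good costs at most $B$, so
\begin{equation}\label{eq:reduce}
\EE\sum_{t=1}^n\Delta_t\one\{\Delta_t\ge\eps\}\le BN+\frac8\eps\,\EE\sum_{t=1}^n\one\{\cG_t\}\,\EE_tX_t.
\end{equation}

\emph{Step 2: charge $\hat a_t$ and $a_t^*$ to the played arm.}
Suppose that $\cG_t$ holds. By \eqref{eq:prob} and $\psi_t\ge0$,
\begin{equation}\label{eq:emp}
\psi_t(\hat a_t)\le\frac1{\aemp}\EE_t\psi_t(A_t).
\end{equation}
Since $\langle\theta^*,\hat a_t-a_t^*\rangle\le0$,
\[
0\le\hat\Delta_{a_t^*,t}\le\langle\hat\theta_{t-1}-\theta^*,\hat a_t-a_t^*\rangle\le\sqrt{\beta_{t-1}^*}\,\|\hat a_t-a_t^*\|_{V_{t-1}^{-1}},
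\]
and so $f_t(a_t^*)\ge\exp(-\beta_{t-1}^*/\beta_{t-1})\ge1/H$. Applying \eqref{eq:design} with $v=\hat\theta_{t-1}-\theta^*$, and then \eqref{eq:prob}, we get
\begin{equation}\label{eq:opt}
r_t(a_t^*)^2\le gH\sum_a\qopt_t(a)f_t(a)r_t(a)^2\le\frac{gH}{\aopt}\EE_tr_t^2.
\end{equation}
In version~0, the first inequality uses the input vector $\sqrt{f_t(a_t^*)}\,a_t^*$. In version~1, where $H=e$, it uses that $a_t^*$ is an input vector and that $Hf_t\ge1$ on the support of $\qopt_t$.

\emph{Step 3: sum.}
On $\cG_t$ we have $1+u_t\le2$. As $1/\aemp$ and $gH/\aopt$ are at least $1$, inequalities \eqref{eq:emp} and \eqref{eq:opt} give
\[
\one\{\cG_t\}\,\EE_tX_t\le\frac{4L}{\aemp}\EE_t\psi_t(A_t)+\frac{4gH}{\aopt}\EE_t\frac{r_t^2}{1+u_t}.
\]
By Lemmas~\ref{lem:potential}(b) and~\ref{lem:ridge}(a), the expected sum of the right side over $t\in[n]$ is at most
\[
\frac{4L}{\aemp}\,d\log\Big(1+\frac1{\lambda\tau}\Big)+\frac{4gHR}{\aopt}.
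\]
Substituting into \eqref{eq:reduce} gives $U(\eps)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

Assumption~\ref{ass:gap} gives $\Delta_t=\Delta_t\one\{\Delta_t\ge\Delta\}$, so $\EE\Reg_n\le U(\Delta)$ by Lemma~\ref{lem:regret}. Under the conventions of Section~\ref{sec:main},
\begin{equation}\label{eq:orders}
L=O\big((\sigma^2d\log n+\lambda S^2)\log n\big),\qquad
gR=O\big(d(\sigma_*^2d\log n+\lambda S_*^2)\big),
\end{equation}
and $\log(1+32L/(\lambda\Delta^2))=O(\log\log n)$. The second claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The rounds with $\Delta_t<\eps$ cost at most $n\eps$ in total, and Lemma~\ref{lem:regret} covers the rest. For the second claim take $\eps=\sigma d\log^{3/2}(n)/\sqrt n$. Then $\log(1+32L/(\lambda\eps^2))=O(\log n)$, so
\[
n\eps+U(\eps)=O\bigg(\sigma d\sqrt n\log^{3/2}n+\frac{\sqrt n\,(dL\log n+gHR)}{\sigma d\log^{3/2}n}\bigg).
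\]
Substituting \eqref{eq:orders} finishes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:tuned}}

We have $\lambda S_*^2\le\lambda S^2=\sigma^2$, and $H\le\exp(\max\{1,\sigma_*^2/\sigma^2\})$ by \eqref{eq:H}. Insert these bounds into Theorems~\ref{thm:gap} and~\ref{thm:minimax}. \qed

\section{LEMMATA}\label{app:lemmata}

Both lemmas hold for any algorithm that plays arms of norm at most $1$.

\begin{lemma}[Clipped elliptical potential]\label{lem:potential}
For every $t\le n$ and $\tau>0$,
\begin{align*}
&\textup{(a)}\quad\log\frac{\det V_t}{\det V_0}=\sum_{s=1}^t\log(1+u_s)\le\gamma,\\
&\textup{(b)}\quad\sum_{s=1}^n\big(\log(1+u_s)-\tau\big)_+\le d\log\Big(1+\frac1{\lambda\tau}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Fix a sample path. For $J\subseteq[n]$, let $W_t:=\lambda I+\sum_{s\in J,\,s\le t}A_sA_s^\top\preceq V_t$. For $s\in J$,
\[
1+u_s\le1+\|A_s\|_{W_{s-1}^{-1}}^2=\frac{\det W_s}{\det W_{s-1}},
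\]
with equality when $J=[n]$. The trace of $W_n$ is at most $d\lambda+|J|$, so $\det W_n\le(\lambda+|J|/d)^d$ by the AM--GM inequality. Telescoping gives
\[
\sum_{s\in J}\log(1+u_s)\le d\log\Big(1+\frac{|J|}{d\lambda}\Big).
\]
The choice $J=[n]$ proves (a). For (b), take $J=\{s\in[n]:\log(1+u_s)>\tau\}$ and use $1+xy\le e^x(1+y)$ with $x=\tau|J|/d$ and $y=1/(\lambda\tau)$. The right side above is then at most $\tau|J|+d\log(1+\frac1{\lambda\tau})$. Subtract $\tau|J|$ from both sides.
\end{proof}

\begin{lemma}[Ridge regression error]\label{lem:ridge}
We have
\[
\textup{(a)}\quad\EE\sum_{t=1}^n\frac{r_t^2}{1+u_t}\le R,\qquad\qquad
\textup{(b)}\quad\PP(\Phi_t>\beta_t^*)\le\frac1{t+1}\quad\text{for all }t\in[n].
\]
\end{lemma}

\begin{proof}
The vector $z_t:=V_t(\hat\theta_t-\theta^*)$ satisfies $z_0=-\lambda\theta^*$ and $z_t=z_{t-1}+\eta_tA_t$. Moreover, $\Phi_t=z_t^\top V_t^{-1}z_t$ and $r_t=A_t^\top V_{t-1}^{-1}z_{t-1}$. The Sherman--Morrison formula
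\[
V_t^{-1}=V_{t-1}^{-1}-\frac{V_{t-1}^{-1}A_tA_t^\top V_{t-1}^{-1}}{1+u_t}
\]
therefore gives $\Phi_t=\Phi_{t-1}+2r_t\eta_t+u_t\eta_t^2-(r_t+u_t\eta_t)^2/(1+u_t)$, that is,
\begin{equation}\label{eq:update}
\Phi_t-\Phi_{t-1}=\frac{u_t\eta_t^2+2r_t\eta_t-r_t^2}{1+u_t}=\eta_t^2-\frac{(\eta_t-r_t)^2}{1+u_t}.
\end{equation}
Given the past and $A_t$, the numbers $u_t$ and $r_t$ are fixed. All terms are integrable, because $V_t\succeq\lambda I$ and $z_t$ is square integrable.

(a) Take expectations in the first form of \eqref{eq:update} and sum over $t$. The cross terms vanish, so
\[
0\le\EE\Phi_n\le\lambda S_*^2+\sigma_*^2\,\EE\sum_{t=1}^n\frac{u_t}{1+u_t}-\EE\sum_{t=1}^n\frac{r_t^2}{1+u_t}.
\]
The first sum is at most $\gamma$, by $u/(1+u)\le\log(1+u)$ and Lemma~\ref{lem:potential}(a).

(b) If $\sigma_*=0$, then \eqref{eq:update} gives $\Phi_t\le\Phi_0=\beta_t^*$ almost surely. Otherwise let $\EE_\xi$ denote integration over $\xi\sim\mathcal N(r_t,\sigma_*^2u_t)$. By the second form of \eqref{eq:update} and the formula for the convolution of two Gaussians,
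\[
D_t:=\frac1{\sqrt{1+u_t}}\exp\Big(\frac{\Phi_t-\Phi_{t-1}}{2\sigma_*^2}\Big)
=\EE_\xi\exp\Big(\frac{\eta_t^2-(\eta_t-\xi)^2}{2\sigma_*^2}\Big)
=\EE_\xi\exp\Big(\frac{\xi\eta_t}{\sigma_*^2}-\frac{\xi^2}{2\sigma_*^2}\Big).
\]
Sub-Gaussianity for each fixed $\xi$ and Tonelli's theorem give $\EE_t[D_t\mid A_t]\le1$, so $\EE[D_1\cdots D_t]\le1$. By Markov's inequality, $D_1\cdots D_t\le t+1$ except with probability at most $1/(t+1)$. On that event, taking logarithms and using the equality in Lemma~\ref{lem:potential}(a) yields
\[
\Phi_t\le\lambda S_*^2+\sigma_*^2\ell_t\le\beta_t^*.\qedhere
\]
\end{proof}

\end{document}
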